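# Minimum Number of Monochromatic Copies of an Arbitrary Graph in a Random Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least number of monochromatic copies of a fixed graph $F$ over all $k$-colorings of the vertices of $\mathbb G(n,p)$. Let $m_1(F)$ be the maximum 1-density of $F$. We determine this minimum to second order for every $F$ with an edge, every fixed $k\ge2$, and every $p$ with $pn^{1/m_1(F)}\to\infty$ and $n(1-p)\to\infty$. The second coefficient is the ground state energy of an explicit mean field spin glass, given for two colors by the Parisi formula. At $p=cn^{-1/m_1(F)}$ we prove that the normalized minimum converges, provided the subgraphs attaining $m_1(F)$ are pairwise vertex-disjoint. This extends both theorems of Dandi, Gamarnik and Zhu, which treat two colors, strictly 1-balanced $F$, and $p=cn^{-1/m_1(F)}$.

## 1. Introduction

A basic question of random Ramsey theory is when every vertex coloring of the Erdős–Rényi graph $\mathbb G=\mathbb G(n,p)$ contains a monochromatic copy of a given graph. Let $F$ have $r$ vertices and $s\ge1$ edges, and put
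$$m_1(F)=\max_{J\subseteq F,\ e(J)\ge1}\frac{e(J)}{v(J)-1}.$$
Łuczak, Ruciński and Voigt [14] showed that, if $F$ is not a matching, monochromatic copies become unavoidable when $p$ is of order $n^{-1/m_1(F)}$. We ask how many are unavoidable from that point on. Write $\mathrm{MinM}_k(\mathbb G,F)$ for the minimum, over colorings $\sigma\in[k]^n$, of the number of copies of $F$ in $\mathbb G$ whose vertices all have the same color.

Call a subgraph of $F$ a *core* if it attains $m_1(F)$. Thus $F$ is strictly 1-balanced when it is its own only core. For such $F$ and $p=cn^{-1/m_1(F)}$, Dandi, Gamarnik and Zhu [7] proved that $\mathrm{MinM}_2(\mathbb G,F)/n$ converges to a constant $m(F,c)$. For large $c$ and $r$ they obtained
$$m(F,c)=\kappa-(1+o_r(1))\sqrt{2\kappa\log2}+o_c(c^{s/2}),\qquad \kappa=\frac{c^s}{2^{r-1}\operatorname{aut}(F)}.\tag{1.1}$$
(The second term is printed with a plus sign in [7]. It must be negative, since a random coloring already achieves $\kappa$.)

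Their argument uses a coupling from [4] to replace the copies of $F$ by independent hyperedges. The independent model is well understood. Its large-degree behavior was related to spin glasses by Dembo, Montanari and Sen [8] for graphs and by Sen [17] for hypergraphs; see also [12]. Panchenko [16] recently proved the Mézard–Parisi formula for its free energy. For general $F$, or for larger $p$, a typical copy of $F$ may share edges with many others, and these results no longer apply.

Our first result extends the existence of the limit. Let $\mathcal F$ be the set of copies of $F$ in $K_n$, let $I_\alpha=\mathbf 1\{\alpha\subseteq\mathbb G\}$, and let $X=\sum_{\alpha\in\mathcal F}I_\alpha$. Set
$$\mu=\mathbb EX=\binom nr\frac{r!\,p^s}{\operatorname{aut}(F)},\qquad \nu=\operatorname{Var}X.$$

**Theorem 1.1.** *Suppose that the cores of $F$ are pairwise vertex-disjoint. Fix $k\ge2$ and $c>0$, and let $p=cn^{-1/m_1(F)}$. Then $\mathrm{MinM}_k(\mathbb G,F)/\mu$ converges in probability to a constant.*

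New examples include a triangle with a pendant edge, and two disjoint triangles joined by an edge. The theorem does not cover graphs with intersecting cores, such as trees with at least two edges.

Our main result needs no assumption on $F$. To state it, split the variance according to the number of shared vertices:
$$\nu_j=\sum_{\alpha,\alpha':\ |V(\alpha)\cap V(\alpha')|=j}\operatorname{Cov}(I_\alpha,I_{\alpha'}),\qquad \theta_j=\frac{\nu_j}{\nu}\qquad(2\le j\le r).$$
Then $\theta=\theta(F,n,p)$ is a probability vector. For any probability vector $\theta$, define the Hamiltonian
$$Y_n(\sigma)=\sum_{j=2}^r\frac{\sqrt{\theta_j}\,k^{j-1}}{n^{(j-1)/2}}\sum_{i_1,\dots,i_j\in[n]}g_{i_1\dots i_j}\mathbf 1\{\sigma_{i_1}=\dots=\sigma_{i_j}\},$$
where the $g$'s are independent standard Gaussians. Let $\mathcal B_n\subseteq[k]^n$ consist of the colorings whose class sizes differ by at most one, and put
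$$P_k(\theta)=\lim_{n\to\infty}\frac1n\mathbb E\max_{\sigma\in\mathcal B_n}Y_n(\sigma).$$
Lemma 5.1 shows that this limit exists and is positive and continuous in $\theta$.

For two colors the constant comes from an Ising model. Let $\xi$ be an even polynomial with nonnegative coefficients and $\xi(0)=0$. Let $W_n$ be the centered Gaussian process on $\{\pm1\}^n$ with covariance $n\xi(\sigma\cdot\tau/n)$. Auffinger and Chen [1] proved that
$$\mathcal P(\xi):=\lim_{n\to\infty}\frac1n\mathbb E\max_\sigma W_n(\sigma)=\inf_\zeta\Big\{f_\zeta(0,0)-\frac12\int_0^1t\xi''(t)\zeta(t)\,dt\Big\}.$$
Here $\zeta$ ranges over the nonnegative, nondecreasing, right-continuous, integrable functions on $[0,1)$. The function $f_\zeta$ is the weak solution of $\partial_tf=-\frac12\xi''(t)\big(\partial_x^2f+\zeta(t)(\partial_xf)^2\big)$ with $f(1,x)=|x|$.

Finally, set
$$\Psi_J=n^{v(J)}p^{e(J)},\qquad \Phi=\min_{J\subseteq F,\ e(J)\ge1}\Psi_J,\qquad \Lambda=\frac{(1-p)\Phi}{n}.$$

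**Theorem 1.2.** *Let $F$ be any graph with at least one edge, and let $k\ge2$. There are a constant $C$ and a sequence $\varepsilon_n\to0$, depending only on $F$ and $k$, such that for all large $n$ and all $p$ with $\Lambda\ge1$,*
$$\Big|\mathbb E\,\mathrm{MinM}_k(\mathbb G,F)-k^{1-r}\big(\mu-P_k(\theta)\sqrt{n\nu}\big)\Big|\le(C\Lambda^{-1/6}+\varepsilon_n)\sqrt{n\nu},\tag{1.2}$$
*and $\operatorname{Var}\mathrm{MinM}_k(\mathbb G,F)\le\nu$. In particular, if $pn^{1/m_1(F)}\to\infty$ and $n(1-p)\to\infty$, then with high probability (whp)*
$$\mathrm{MinM}_k(\mathbb G,F)=k^{1-r}\Big(\mu-\big(P_k(\theta)+o(1)\big)\sqrt{n\nu}\Big).\tag{1.3}$$
*For two colors, $P_2(\theta)=\mathcal P(\xi_\theta)$, where*
$$\xi_\theta(t)=\sum_{j=2}^r\theta_j\,\frac{(1+t)^j+(1-t)^j-2}{2}.$$

The lower end of this range of $p$ cannot be improved in order. If $p\ll n^{-1/m_1(F)}$, the right side of (1.3) is negative by Lemma 2.1.

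The bound (1.2) also applies at $p=cn^{-1/m_1(F)}$ with $c>1$, for every $F$. In the setting of [7] it gives a quantitative form of (1.1), with the exact coefficient for each $r$.

**Corollary 1.3.** *Let $F$ be strictly 1-balanced. As $c\to\infty$,*
$$m(F,c)=\kappa-\gamma_r\sqrt\kappa+O_F(c^{s/3}),\qquad \gamma_r=\mathcal P\Big(\frac{(1+t)^r+(1-t)^r-2}{2^r}\Big).$$
*Moreover, $\gamma_r=\sqrt{2\log2}-O(2^{-r/2})$ as $r\to\infty$.*

This special case is also within reach of the methods for independent hyperedges [12, 17]. The next statement shows how dependence changes the answer. Let $P_*=\mathcal P(t^2/2)\approx0.7632$ be the Sherrington–Kirkpatrick constant. Let $m_2(F)$ be the maximum of $(e(J)-1)/(v(J)-2)$ over $J\subseteq F$ with $v(J)\ge3$.

**Corollary 1.4.** *Assume that $n(1-p)\to\infty$. The following hold whp.*

*(a) If $F$ is connected, $r\ge3$ and $pn^{1/m_2(F)}\to\infty$, then*
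$$\mathrm{MinM}_2(\mathbb G,F)=2^{1-r}\mu\Big(1-(2sP_*+o(1))\sqrt{\tfrac{1-p}{np}}\Big).$$
*For a tree, the condition on $p$ is just $np\to\infty$.*

*(b) If $pn^{2/3}\to\infty$, then*
$$\mathrm{MinM}_2(\mathbb G,K_3)=\frac14\binom n3p^3-\Big(\frac{P_*}4+o(1)\Big)n^2\sqrt{p^3(1-p)(1+np^2)}.$$

*(c) If $r\ge3$ and $n^{-2/r}\ll p\ll n^{-2/(r+1)}$, then*
$$\mathrm{MinM}_2(\mathbb G,K_r)=2^{1-r}\mu-(\gamma_r+o(1))\sqrt{2^{1-r}\mu n}.$$

As in [7, 8, 17], the proof of Theorem 1.2 passes to a Gaussian model. Those works rely on the independence of the hyperedges for this step. We instead interpolate using a random covariance kernel, in the manner of Nourdin, Peccati and Viens [15] on Wiener space. The difficulty is to control the kernel for all $k^{2n}$ pairs of colorings at once, because subgraph counts have heavy upper tails. We choose a kernel that is a polynomial in the edge indicators with nonnegative coefficients. Lower tail estimates then suffice, and they work down to $\Phi\asymp n$.

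**Organization.** Section 2 collects estimates for subgraph counts, and Section 3 proves Theorem 1.1. Section 4 replaces the counts by a Gaussian process, whose minimum is computed in Section 5. Section 6 proves Theorem 1.2 and its corollaries.

## 2. Estimates for subgraph counts

Throughout, $n$ is large and $0<p<1$. The constants $C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $F$ and $k$, and in Section 3 also on $c$. Let $A_e$ be the indicator that $e$ is an edge of $\mathbb G$, and let $A_S=\prod_{e\in S}A_e$.

Harris's inequality says that two increasing, or two decreasing, functions of independent variables are nonnegatively correlated. We use a consequence observed in [13, Lemma 3.2]. If $M$ and $M'-M$ are increasing functions of $\mathbb G$, then
$$\operatorname{Var}M'-\operatorname{Var}M=\operatorname{Cov}(M'-M,M'+M)\ge0.\tag{2.1}$$

Call $(\alpha_1,\dots,\alpha_\ell)\in\mathcal F^\ell$ *linked* if joining $i$ to $j$ whenever $\alpha_i$ and $\alpha_j$ share an edge gives a connected graph on $[\ell]$. Let $T_\ell$ be the sum of $p^{e(\alpha_1\cup\dots\cup\alpha_\ell)}$ over all linked tuples. The following estimates are standard; see [11].

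**Lemma 2.1.** *For $\ell\le4$ we have $T_\ell\le C\mu^\ell/\Phi^{\ell-1}$. The pairs of copies whose intersection is isomorphic to $J$ contribute at most $C(1-p)\mu^2/\Psi_J$ to $\nu$. Also, $\nu\asymp(1-p)\mu^2/\Phi$.*

*Proof.* Reorder a linked tuple so that each copy after the first shares an edge with the union of its predecessors. Given that union, $O(n^{r-v(J)})$ copies meet it in a graph isomorphic to $J$, and each adds $s-e(J)$ edges. Every step therefore contributes a factor at most $C\Psi_F/\Phi\le C\mu/\Phi$.

Two copies with $m\ge1$ common edges have covariance $p^{2s-m}(1-p^m)\asymp(1-p)p^{2s-m}$, and edge-disjoint copies are independent. This gives the upper bounds for $\nu$. For the lower bound, take $J$ attaining $\Phi$. At least $n^{2r-v(J)}/C$ pairs have $v(J)$ common vertices and at least $e(J)$ common edges. ∎

Since $\Phi\le n^2p$, we have $\Lambda\le n(1-p)$. Lemma 2.1 gives $\sqrt{n\nu}/\mu\asymp(1-p)\Lambda^{-1/2}$. Consequently,
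$$\frac{\sqrt{n\nu}}{\mu}\le\frac C{\sqrt\Lambda},\qquad \frac\mu n+\sqrt\nu\le C\sqrt{\frac{n\nu}\Lambda},\qquad \frac\mu\Phi\le C\sqrt{\frac\nu{n\Lambda}}.\tag{2.2}$$

The next lemma controls exponentially many weighted counts simultaneously. It combines the proof of Janson's inequality [11, Section 2.2] with the familiar device of passing to complements.

**Lemma 2.2.** *Let $(S_i)_{i\in\mathcal I}$ be a finite family of subsets of $E(K_n)$, with repetitions allowed. Let $b_i\ge0$, and put*
$$\Delta=\sum_{i,j:\ S_i\cap S_j\ne\emptyset}b_ib_j\,p^{|S_i\cup S_j|}.$$
*If $\mathcal W\subseteq[0,1]^{\mathcal I}$ has at most $e^N$ elements, where $N\ge1$, then*
$$\mathbb E\max_{w\in\mathcal W}\Big|\sum_iw_ib_i\big(A_{S_i}-p^{|S_i|}\big)\Big|\le3\sqrt{N\Delta}.$$

*Proof.* For $w\in[0,1]^{\mathcal I}$ let $Q_w=\sum_iw_ib_iA_{S_i}$. Fix $i$ and write $Q_w=Q'+Q''$, where $Q'$ contains the terms $j$ with $S_j\cap S_i\neq\emptyset$. Then $Q''\le Q_w$, and $Q''$ is independent of $A_{S_i}$. For $t\ge0$, Harris's inequality gives
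$$\mathbb E[e^{-tQ_w}\mid A_{S_i}=1]\ge\mathbb E[e^{-tQ'}\mid A_{S_i}=1]\,\mathbb Ee^{-tQ_w}\ge\big(1-t\,\mathbb E[Q'\mid A_{S_i}=1]\big)\mathbb Ee^{-tQ_w}.$$
Multiply by $w_ib_ip^{|S_i|}$ and sum over $i$. This yields $-\frac d{dt}\log\mathbb Ee^{-tQ_w}\ge\mathbb EQ_w-t\Delta$, and hence
$$\mathbb Ee^{t(\mathbb EQ_w-Q_w)}\le e^{t^2\Delta/2}.$$

Let $M$ be the maximum of $\mathbb EQ_w-Q_w$ over $\mathcal W\cup(\mathbf 1-\mathcal W)$, a set of size at most $e^{2N}$. By Jensen's inequality, $\mathbb EM\le2N/t+t\Delta/2$ for all $t>0$, so $\mathbb EM\le2\sqrt{N\Delta}$. Since $Q_w=Q_{\mathbf 1}-Q_{\mathbf 1-w}$, every $w\in\mathcal W$ satisfies
$$|Q_w-\mathbb EQ_w|\le M+|Q_{\mathbf 1}-\mathbb EQ_{\mathbf 1}|.$$
The lemma follows because $\operatorname{Var}Q_{\mathbf 1}\le\Delta$. ∎

## 3. Existence of the limit

In this section $p=cn^{-1/m_1(F)}$, and the cores $J_1,\dots,J_q$ of $F$ are vertex-disjoint. Let $r_0$ be the number of vertices of $F$ outside the cores. For $J\subseteq F$ with at least one edge,
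$$\Psi_J=c^{e(J)}n\ \text{ if $J$ is a core},\qquad \Psi_J/n\to\infty\ \text{ otherwise}.\tag{3.1}$$
Put $\lambda_J=c^{e(J)}/\operatorname{aut}(J)$, and let $X_J(S)$ count the copies of $J$ in $\mathbb G[S]$. We first express $X_F$ through the counts of the cores.

**Lemma 3.1.** *In probability,*
$$\max_{S\subseteq[n]}\Big|\frac{X_F(S)}\mu-\Big(\frac{|S|}n\Big)^{r_0}\prod_{i=1}^q\frac{X_{J_i}(S)}{\lambda_{J_i}n}\Big|\to0.$$

*Proof.* Let $V(F)=[r]$. Let $E_0$ be the set of edges in the cores, and let $E_1=E(F)\setminus E_0$. We claim that
$$\mathbb E\max_S\Big|\sum_{\varphi:[r]\to S\text{ injective}}A_{\varphi(E_0)}\big(A_{\varphi(E_1)}-p^{|E_1|}\big)\Big|=o(\Psi_F).\tag{3.2}$$

Fix $\pi:[n]\to[r]$, and first restrict the sum to maps with $\pi\circ\varphi=\mathrm{id}$. Condition on the variables $A_e$ with $\pi(e)\in E_0$. This determines every $A_{\varphi(E_0)}$ and reveals no edge of any $\varphi(E_1)$. Apply Lemma 2.2 with $b_\varphi=A_{\varphi(E_0)}$, $S_\varphi=\varphi(E_1)$ and $N=n$.

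If $\varphi$ and $\varphi'$ agree exactly on $T\subseteq[r]$, their copies of $F$ intersect in a copy of $F[T]$. The pair enters $\Delta$ only if $F[T]$ has an edge of $E_1$, and then $F[T]$ is not a core. Summing over these $T$ and using (3.1),
$$\mathbb E\Delta\le\sum_T\Psi_F^2/\Psi_{F[T]}=o(\Psi_F^2/n).$$
So the restricted sum satisfies (3.2), uniformly in $\pi$. For a uniformly random $\pi$, each injection satisfies $\pi\circ\varphi=\mathrm{id}$ with probability $r^{-r}$. Averaging over $\pi$ proves (3.2).

Thus, uniformly in $S$,
$$\operatorname{aut}(F)X_F(S)=p^{|E_1|}\sum_{\varphi:[r]\to S\text{ injective}}A_{\varphi(E_0)}+o_{\mathbb P}(\Psi_F).$$
If we require $\varphi$ to be injective only on each core, the last sum becomes $|S|^{r_0}\prod_i\operatorname{aut}(J_i)X_{J_i}(S)$.

It remains to count the added maps, and we may do so with $S=[n]$. Each core has $O_{\mathbb P}(n)$ copies in $\mathbb G$. The expected number of pairs of such copies with a common vertex is $O(\sum_Ln^2/\Psi_L)=O(n)$, where $L$ ranges over the subgraphs of $F$ with at least one vertex. So the maps under which two cores collide contribute $O_{\mathbb P}(n^{q+r_0-1})$. The same bound holds for collisions involving a vertex outside the cores, since that vertex has only $O(1)$ possible images. Dividing by $\Psi_F=p^{|E_1|}n^{r_0}\prod_i\operatorname{aut}(J_i)\lambda_{J_i}n$ and using $\Psi_F\sim\operatorname{aut}(F)\mu$ completes the proof. ∎

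Let $\mathcal J$ be the set of isomorphism types of cores, and let $\mathcal A$ be the set of their copies in $K_n$. Write $\alpha\sim\alpha'$ if $\alpha,\alpha'\in\mathcal A$ are distinct and share an edge. Their intersection is then a proper subgraph of one of them. A proper subgraph of a core is not a core, by disjointness. With $\pi_\alpha=\mathbb EI_\alpha$, (3.1) therefore gives
$$\sum_{\alpha\in\mathcal A}\pi_\alpha=O(n),\qquad \sum_{\alpha\in\mathcal A}\pi_\alpha^2+\sum_{\alpha\sim\alpha'}\mathbb EI_\alpha I_{\alpha'}=o(n).\tag{3.3}$$
The following bound of Chen–Stein type (compare [2]) treats all types of cores jointly.

**Lemma 3.2.** *Let $\Xi=(I_\alpha)_{\alpha\in\mathcal A}$, and let $\Pi$ have independent Poisson coordinates with means $\pi_\alpha$. Uniformly over $g:\mathbb Z_{\ge0}^{\mathcal A}\to\mathbb R$ that are 1-Lipschitz in $\ell^1$, we have $\mathbb Eg(\Xi)-\mathbb Eg(\Pi)=o(n)$.*

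*Proof.* Let $\Xi_t(\alpha)=I_\alpha\eta_\alpha+\Pi_t(\alpha)$. Here $\eta_\alpha$ is Bernoulli$(t)$, $\Pi_t(\alpha)$ is Poisson$((1-t)\pi_\alpha)$, and these variables are independent of each other and of $\mathbb G$. Let $\nabla_\alpha g$ be the forward difference in coordinate $\alpha$. Conditioning on $I_\alpha=1$ amounts to replacing $\mathbb G$ by $\mathbb G\cup\alpha$. Hence
$$\frac d{dt}\mathbb Eg(\Xi_t)=\sum_\alpha\pi_\alpha\,\mathbb E\big[\nabla_\alpha g(\Xi_t^\alpha)-\nabla_\alpha g(\Xi_t)\big],$$
where $\Xi_t^\alpha$ is built from $\mathbb G\cup\alpha$ with $\eta_\alpha$ set to $0$. The two vectors agree unless $\alpha\subseteq\mathbb G$, or $\mathbb G\cup\alpha$ contains some $\alpha'\sim\alpha$. Since $|\nabla_\alpha g|\le1$, the derivative is bounded in absolute value by twice the second expression in (3.3). ∎

The expression in Lemma 3.1 is nonlinear in the counts, so we do not interpolate it directly. We study the distance to a prescribed vector of counts instead.

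Consider a hypergraph on $[n]$ whose hyperedges have labels in $\mathcal J$. Let $h_{J,a}(\sigma)$ count the hyperedges labeled $J$ that lie in $\sigma^{-1}(a)$. For $z=(x,y)\in[0,1]^k\times[0,\infty)^{\mathcal J\times[k]}$, put
$$\operatorname{cost}_z(\sigma)=\sum_a\big||\sigma^{-1}(a)|-nx_a\big|+\sum_{J,a}\big(h_{J,a}(\sigma)-ny_{J,a}\big)_+,\qquad D(z)=\min_\sigma\operatorname{cost}_z(\sigma).$$
Adding a hyperedge increases $D(z)$ by an amount in $[0,1]$. Let $D_n(z)$ be its value when the hyperedges are the copies of cores in $\mathbb G$.

**Lemma 3.3.** *For every $z$, $D_n(z)/n$ converges in probability to a constant $d(z)$.*

*Proof.* By (2.1) and (3.3), $\operatorname{Var}D_n(z)\le\operatorname{Var}\sum_{\alpha\in\mathcal A}I_\alpha=O(n)$. It remains to treat the mean.

Let $\mathbb H_n$ have, independently for each $J\in\mathcal J$, a Poisson$(\lambda_Jn)$ number of independent uniform tuples from $[n]^{v(J)}$ as hyperedges. Its tuples without repeated vertices form a hypergraph with the same law as that of $\Pi$. The expected number of other tuples is $O(1)$. By Lemma 3.2, $\mathbb ED_n(z)=d_n+o(n)$, where $d_n$ is the mean of $D(z)$ in $\mathbb H_n$. By Fekete's lemma it suffices to show that $d_n$ is subadditive. We adapt the interpolation of Bayati, Gamarnik and Tetali [3].

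Partition $[n]$ into $V_1,V_2$, of sizes $n_1,n_2$. For $t\in[0,1]$ and each $J$, take Poisson$(t\lambda_Jn)$ uniform tuples from $[n]$ and Poisson$((1-t)\lambda_Jn_i)$ uniform tuples from $V_i$, for $i=1,2$. Given this hypergraph, let $\delta_J(V)$ be the mean increase of $D=D(z)$ when a uniform tuple from $V^{v(J)}$ with label $J$ is added. Then
$$\frac d{dt}\mathbb ED=\sum_J\lambda_J\,\mathbb E\big[n\delta_J([n])-n_1\delta_J(V_1)-n_2\delta_J(V_2)\big].\tag{3.4}$$

For $u\ge0$ let $\Sigma_u=\{\sigma:\operatorname{cost}_z(\sigma)\le D+u\}$. Call two vertices equivalent if every $\sigma\in\Sigma_u$ gives them equal colors. A new tuple raises $D$ by more than $u$ exactly when it raises the cost of every $\sigma\in\Sigma_u$ above $D+u$. For this it must lie in one equivalence class. Whether a tuple inside a class has this effect depends only on the class and the label. So there is a collection $\mathcal C_{J,u}$ of classes such that
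$$\delta_J(V)=\int_0^1\sum_{U\in\mathcal C_{J,u}}\Big(\frac{|U\cap V|}{|V|}\Big)^{v(J)}du.$$
Convexity of $x\mapsto x^{v(J)}$ on $[0,1]$ shows that (3.4) is nonpositive.

At $t=1$ we have $\mathbb ED=d_n$. At $t=0$, combining optimal colorings of $V_1$ and $V_2$ gives $\mathbb ED\le d_{n_1}+d_{n_2}$, since $|\cdot|$ and $(\cdot)_+$ are subadditive. ∎

*Proof of Theorem 1.1.* Let $z(\sigma)=(x(\sigma),y(\sigma))$ list the class sizes and the counts $h_{J,a}(\sigma)$ in $\mathbb G$, all divided by $n$. Lemma 3.1 gives
$$\frac{\mathrm{MinM}_k(\mathbb G,F)}\mu=\min_\sigma Q(z(\sigma))+o_{\mathbb P}(1),\qquad Q(x,y)=\sum_{a=1}^kx_a^{r_0}\prod_{i=1}^q\frac{y_{J_i,a}}{\lambda_{J_i}}.$$
Fix $b>\max_J\lambda_J$. By (3.3) and Chebyshev's inequality, whp every $z(\sigma)$ lies in the box $\mathcal K=[0,1]^k\times[0,b]^{\mathcal J\times[k]}$. On $\mathcal K$, the polynomial $Q$ is nondecreasing in $y$ and is $L$-Lipschitz in $\ell^1$ for some $L$. Hence, for all $z=(x,y)\in\mathcal K$,
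$$Q(z(\sigma))\le Q\big(x(\sigma),y(\sigma)\vee y\big)\le Q(z)+L\operatorname{cost}_z(\sigma)/n,$$
with equality at $z=z(\sigma)$. It follows that whp
$$\min_\sigma Q(z(\sigma))=\min_{z\in\mathcal K}\big\{Q(z)+LD_n(z)/n\big\}.$$
The functions $D_n/n$ are 1-Lipschitz in $z$, so the convergence in Lemma 3.3 is uniform on $\mathcal K$. The limit is therefore $\min_{\mathcal K}(Q+Ld)$. ∎

## 4. Reduction to a Gaussian process

From now on $F$ is arbitrary. Let $w_\sigma(\alpha)$ be the indicator that $\alpha$ is monochromatic under $\sigma$, and put
$$H(\sigma)=\sum_{\alpha\in\mathcal F}w_\sigma(\alpha)I_\alpha,\qquad h(\sigma)=\mathbb EH(\sigma).$$
Then $\mathrm{MinM}_k(\mathbb G,F)=\min_\sigma H(\sigma)$. Let $Z$ be a centered Gaussian process on $[k]^n$ with the covariance of $H$, independent of $\mathbb G$.

**Proposition 4.1.** *If $\Lambda\ge1$, then*
$$\Big|\mathbb E\min_\sigma H(\sigma)-\mathbb E\min_\sigma\big(h(\sigma)+Z(\sigma)\big)\Big|\le C\Lambda^{-1/6}\sqrt{n\nu}.$$

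We first construct the covariance kernel. Order the edges of $K_n$. For $e\in E(\alpha)$, let $\alpha_{<e}$ be the set of edges of $\alpha$ that precede $e$. Telescoping each product $I_\alpha$ gives
$$H(\sigma)-h(\sigma)=\sum_e(A_e-p)B_e(\sigma),\qquad B_e(\sigma)=\sum_{\alpha\ni e}w_\sigma(\alpha)\,p^{s-1-|\alpha_{<e}|}A_{\alpha_{<e}}.$$
For a function $g$ of the graph, write $\nabla_eg=g|_{A_e=1}-g|_{A_e=0}$. Since $B_e$ does not depend on $A_e$,
$$\mathbb E\big[(H(\sigma)-h(\sigma))g\big]=p(1-p)\sum_e\mathbb E\big[B_e(\sigma)\nabla_eg\big].\tag{4.1}$$
Define
$$\Gamma(\sigma,\tau)=p(1-p)\sum_eB_e(\sigma)\nabla_eH(\tau).$$
Taking $g=H(\tau)$ in (4.1) shows that $\mathbb E\Gamma$ is the covariance of $H$. Below, $\|\cdot\|$ denotes the maximum absolute value over colorings, or over pairs of colorings.

**Lemma 4.2.** *We have*
$$\mathbb E\|\Gamma-\mathbb E\Gamma\|\le\frac{C\nu}{\sqrt\Lambda},\qquad \mathcal R:=p(1-p)\sum_e\mathbb E\big[\|B_e\|\,\|\nabla_eH\|^2\big]\le\frac{C\nu^{3/2}}{\sqrt{n\Lambda}}.$$

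*Proof.* Let $i=(e,\alpha,\alpha')$ range over the triples in which $e$ is an edge of both copies. Put
$$S_i=\alpha_{<e}\cup\big(E(\alpha')\setminus\{e\}\big),\qquad U_i=E(\alpha)\cup E(\alpha'),\qquad b_i=p^{s-|\alpha_{<e}|}.$$
Then
$$\Gamma(\sigma,\tau)=(1-p)\sum_iw_\sigma(\alpha)w_\tau(\alpha')\,b_iA_{S_i}.$$
We have $S_i\subseteq U_i$ and $U_i\setminus S_i\subseteq E(\alpha)\setminus\alpha_{<e}$. Hence $b_ip^{|S_i|}\le p^{|U_i|}$, and
$$b_ib_jp^{|S_i\cup S_j|}\le p^{|U_i|+|U_j|-|S_i\cap S_j|}\le p^{|U_i\cup U_j|}.$$
If $S_i$ meets $S_j$, the four copies involved are linked. Each quadruple arises from at most $s^2$ pairs $(i,j)$, so $\Delta\le s^2T_4$. Lemma 2.2 with $N=2n\log k$ and Lemma 2.1 give
$$\mathbb E\|\Gamma-\mathbb E\Gamma\|\le C(1-p)\sqrt{n\mu^4/\Phi^3}\le C\nu\sqrt{n/\Phi}\le C\nu/\sqrt\Lambda.$$

To bound $\mathcal R$, replace every weight $w_\sigma(\alpha)$ by $1$ and expand. Three copies $\alpha,\alpha',\alpha''$ containing $e$ contribute
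$$(1-p)\,p^{s-|\alpha_{<e}|}\,p^{|\alpha_{<e}\cup(E(\alpha'\cup\alpha'')\setminus\{e\})|}\le(1-p)\,p^{e(\alpha\cup\alpha'\cup\alpha'')}.$$
Therefore $\mathcal R\le s(1-p)T_3\le C\nu\mu/\Phi$, and (2.2) finishes the proof. ∎

*Proof of Proposition 4.1.* We use the usual smooth minimum (see [5, 6]),
$$L(z)=-\beta^{-1}\log\sum_\sigma e^{-\beta z(\sigma)},\qquad\beta>0.$$
It satisfies
$$|L(z)-\min z|\le\frac{n\log k}\beta,\qquad \sum_{\sigma,\tau}|\partial_{\sigma\tau}L|\le2\beta,\qquad \sum_{\sigma,\tau,\rho}|\partial_{\sigma\tau\rho}L|\le6\beta^2.$$
Let $z_t=h+\sqrt t\,(H-h)+\sqrt{1-t}\,Z$ and $\psi(t)=\mathbb EL(z_t)$. For $0<t<1$, identity (4.1) and Gaussian integration by parts give
$$\psi'(t)=\frac{p(1-p)}{2\sqrt t}\sum_{e,\sigma}\mathbb E\big[B_e(\sigma)\nabla_e\partial_\sigma L(z_t)\big]-\frac12\sum_{\sigma,\tau}\mathbb E\Gamma(\sigma,\tau)\,\mathbb E\partial_{\sigma\tau}L(z_t).$$
Since $H$ is affine in $A_e$,
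$$\nabla_e\partial_\sigma L(z_t)=\sqrt t\sum_\tau\nabla_eH(\tau)\int_0^1\partial_{\sigma\tau}L\big(z_t+(u-A_e)\sqrt t\,\nabla_eH\big)\,du.$$
The Hessian in this integral differs from the Hessian at $z_t$ by at most $6\beta^2\|\nabla_eH\|$ in entrywise $\ell^1$ norm. Replacing it by the latter gives
$$\Big|\psi'(t)-\frac12\sum_{\sigma,\tau}\mathbb E\big[(\Gamma-\mathbb E\Gamma)(\sigma,\tau)\,\partial_{\sigma\tau}L(z_t)\big]\Big|\le3\beta^2\mathcal R.$$
Thus $|\psi'(t)|\le\beta\,\mathbb E\|\Gamma-\mathbb E\Gamma\|+3\beta^2\mathcal R$. By Lemma 4.2, the two expected minima differ by at most
$$C\Big(\frac n\beta+\frac{\beta\nu}{\sqrt\Lambda}+\frac{\beta^2\nu^{3/2}}{\sqrt{n\Lambda}}\Big).$$
Taking $\beta=\Lambda^{1/6}\sqrt{n/\nu}$ proves the proposition. ∎

## 5. Extremes of the Gaussian process

We use three standard facts about centered Gaussian vectors $G,G'$ on a common index set of size at most $e^N$, where $N\ge1$.

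- **(G1)** If all variances of $G$ are at most $v$, then $\mathbb E\max_iG_i^2\le CNv$.
- **(G2)** (Slepian.) If the variances agree and the covariances of $G$ are at most those of $G'$, then $\mathbb E\max G\ge\mathbb E\max G'$.
- **(G3)** (Chatterjee [5].) If the covariance matrices differ entrywise by at most $\delta$, then $|\mathbb E\max G-\mathbb E\max G'|\le2\sqrt{N\delta}$.

For colorings $\sigma,\tau$, let $R_{ab}=|\sigma^{-1}(a)\cap\tau^{-1}(b)|/n$. Then
$$\mathbb EY_n(\sigma)Y_n(\tau)=nK_\theta(R),\qquad K_\theta(R)=\sum_{j=2}^r\theta_jk^{2j-2}\sum_{a,b}R_{ab}^j.\tag{5.1}$$
Write $a_n(\theta)=\mathbb E\max_{\mathcal B_n}Y_n$.

**Lemma 5.1.** *The functions $a_n(\theta)/n$ converge uniformly on the simplex of probability vectors. The limit $P_k$ is continuous and strictly positive.*

*Proof.* We follow Guerra and Toninelli [10]. Let $n=n_1+n_2$, with both parts divisible by $k$. On $\mathcal B_{n_1}\times\mathcal B_{n_2}\subseteq\mathcal B_n$, compare $Y_n$ with a sum of independent copies of $Y_{n_1}$ and $Y_{n_2}$. The variances agree. Since $K_\theta$ is convex on nonnegative matrices, $Y_n$ has the smaller covariances. So $a_n\ge a_{n_1}+a_{n_2}$ by (G2), while $a_n\le Cn$ by (G1). Hence $a_n/n$ converges along multiples of $k$ to its supremum over them. This supremum is positive, because $Y_{2k}$ is not almost surely constant on $\mathcal B_{2k}$.

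For general $n$, let $n'=k\lfloor n/k\rfloor$. Map $\sigma\in\mathcal B_n$ to an element of $\mathcal B_{n'}$ nearest to its restriction to $[n']$. This map is onto and recolors at most $k$ vertices. It changes the covariances (5.1) by $O(1)$, so $|a_n-a_{n'}|=O(\sqrt n)$ by (G3).

Finally, (G3) gives $|a_n(\theta)-a_n(\theta')|\le Cn\|\theta-\theta'\|_1^{1/2}$. This implies continuity of the limit and uniformity of the convergence. ∎

**Lemma 5.2.** *We have $P_2(\theta)=\mathcal P(\xi_\theta)$.*

*Proof.* Take $n$ even and use the colors $\pm1$. For $\sigma,\tau\in\mathcal B_n$ with $t=\sigma\cdot\tau/n$, the matrix $R$ has two entries $(1+t)/4$ and two entries $(1-t)/4$. Hence $K_\theta(R)=1+\xi_\theta(t)$. The constant term corresponds to a centered Gaussian common to all $\sigma$. Therefore $a_n(\theta)=\mathbb E\max_{\mathcal B_n}W_n$, where $W_n$ is defined with $\xi=\xi_\theta$.

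To remove the constraint, assign to each $\sigma$ a nearest $\sigma^*\in\mathcal B_n$. The Hamming distance between them is $\ell(\sigma)=|\sum_i\sigma_i|/2$, and $\operatorname{Var}(W_n(\sigma)-W_n(\sigma^*))\le C\ell(\sigma)$. By (G1),
$$M=\max_{\sigma\notin\mathcal B_n}\frac{|W_n(\sigma)-W_n(\sigma^*)|}{\sqrt{\ell(\sigma)}}\qquad\text{satisfies}\qquad\mathbb EM^2\le Cn.$$
Choose $\hat\sigma$ uniformly among the maximizers of $W_n$ on $\{\pm1\}^n$. The law of $W_n$ is invariant under flipping any coordinate. So $\hat\sigma$ is uniform on the cube, and $\mathbb E\ell(\hat\sigma)\le\sqrt n$. By Cauchy–Schwarz, the constraint lowers the expected maximum by at most $\mathbb E[M\sqrt{\ell(\hat\sigma)}]\le Cn^{3/4}$. ∎

We now return to the process $h+Z$.

**Proposition 5.3.** *If $\Lambda\ge1$, then*
$$\Big|\mathbb E\min_\sigma\big(h(\sigma)+Z(\sigma)\big)-k^{1-r}\Big(\mu-\frac{a_n(\theta)}n\sqrt{n\nu}\Big)\Big|\le C\Lambda^{-1/6}\sqrt{n\nu}.$$

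*Proof.* **Restriction to balanced colorings.** Let $x_a=|\sigma^{-1}(a)|/n$ and $\delta=\delta(\sigma)=\sum_a|x_a-1/k|$. We have $h(\sigma)=\mu\sum_ax_a^r+O(\mu/n)$. By the inequalities of Jensen and Cauchy–Schwarz,
$$\sum_ax_a^r\ge\Big(\sum_ax_a^2\Big)^{r-1}\ge k^{1-r}(1+\delta^2).$$

Choose $\sigma^*\in\mathcal B_n$ that differs from $\sigma$ on a set $U$ of at most $n\delta+k$ vertices. Only copies meeting $U$ contribute to $H(\sigma)-H(\sigma^*)$, with coefficients in $[-1,1]$. They form a fraction at most $r|U|/n$ of $\mathcal F$. All covariances of the $I_\alpha$ are nonnegative, and $\sum_{\alpha'}\operatorname{Cov}(I_\alpha,I_{\alpha'})=\nu/|\mathcal F|$ by symmetry. Hence
$$\operatorname{Var}\big(Z(\sigma)-Z(\sigma^*)\big)\le C\nu(\delta+1/n).$$
By (G1), the variable $M=\max_\sigma|Z(\sigma)-Z(\sigma^*)|/\sqrt{\delta(\sigma)+1/n}$ satisfies $\mathbb EM^2\le Cn\nu$. For every $\sigma$,
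$$h(\sigma)+Z(\sigma)\ge k^{1-r}\mu+\min_{\mathcal B_n}Z+\big(k^{1-r}\mu\delta^2-M\sqrt\delta\big)-\frac M{\sqrt n}-\frac{C\mu}n.$$
By Young's inequality, the term in parentheses is at least $-CM^{4/3}\mu^{-1/3}$. By (2.2),
$$\mu^{-1/3}\,\mathbb EM^{4/3}\le C\sqrt{n\nu}\,\big(\sqrt{n\nu}/\mu\big)^{1/3}\le C\Lambda^{-1/6}\sqrt{n\nu}.$$
The last two terms have expectation $O(\sqrt{n\nu/\Lambda})$, again by (2.2). In the other direction, $h=k^{1-r}\mu+O(\mu/n)$ on $\mathcal B_n$. Therefore
$$\mathbb E\min(h+Z)=k^{1-r}\mu+\mathbb E\min_{\mathcal B_n}Z+O\big(\Lambda^{-1/6}\sqrt{n\nu}\big).\tag{5.2}$$

**Identification of the covariance.** Let $(U_j,U_j')$ be a uniformly random pair of $r$-subsets of $[n]$ with exactly $j$ common elements. By symmetry,
$$\mathbb EZ(\sigma)Z(\tau)=\sum_{j=2}^r\nu_j\,\mathbb P\big(\sigma\text{ is constant on }U_j,\ \tau\text{ is constant on }U'_j\big).$$
Sampling the $2r-j$ vertices with replacement changes each probability by $O(1/n)$. For $\sigma,\tau\in\mathcal B_n$, the $j$th probability is thus $k^{-2(r-j)}\sum_{a,b}R_{ab}^j+O(1/n)$. This gives
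$$\mathbb EZ(\sigma)Z(\tau)=k^{2-2r}\nu K_\theta(R)+O(\nu/n).$$
Apply (G3) to $-Z$ and $k^{1-r}\sqrt{\nu/n}\,Y_n$ on $\mathcal B_n$ to obtain
$$\mathbb E\min_{\mathcal B_n}Z=-k^{1-r}\sqrt{\nu/n}\;a_n(\theta)+O(\sqrt\nu).$$
Together with (5.2) and (2.2), this proves the proposition. ∎

## 6. Proof of Theorem 1.2 and its corollaries

*Proof of Theorem 1.2.* Propositions 4.1 and 5.3 give (1.2) with $\varepsilon_n=\sup_\theta|a_n(\theta)/n-P_k(\theta)|$. This tends to zero by Lemma 5.1. The formula for $P_2$ is Lemma 5.2.

Both $\mathrm{MinM}_k(\mathbb G,F)$ and $X-\mathrm{MinM}_k(\mathbb G,F)$ are increasing in $\mathbb G$, the latter being the maximum number of non-monochromatic copies. So (2.1) gives the variance bound.

Now suppose that $pn^{1/m_1(F)}\to\infty$ and $n(1-p)\to\infty$. If $p\le1/2$, then $\Lambda\ge\frac12pn^{1/m_1(F)}$ for large $n$. If $p\ge1/2$, then $\Lambda\ge2^{-s}n(1-p)$. Hence $\Lambda\to\infty$, and (1.3) follows from (1.2) and Chebyshev's inequality. ∎

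*Proof of Corollary 1.3.* Fix $c>1$. Since $F$ is its only core, (3.1) gives $\Lambda\to c^s$. By Lemma 2.1, pairs of distinct copies contribute $o(n)$ to $\nu$. Hence $\nu\sim\mu\sim2^{r-1}\kappa n$ and $\theta_r\to1$. Divide (1.2) by $n$ and let $n\to\infty$. Since $\mathcal P(b\xi)=\sqrt b\,\mathcal P(\xi)$, this gives the expansion of $m(F,c)$.

We estimate $\gamma_r$ by the second moment method, as in [7, 9]. Write
$$\gamma_r=\sqrt{1-2^{1-r}}\;\mathcal P(\xi),\qquad \xi(t)=\frac{(1+t)^r+(1-t)^r-2}{2^r-2}.$$
Since $\xi(1)=1$, the union bound gives $\mathcal P(\xi)\le\sqrt{2\log2}$.

For the lower bound, put $u=(1-t)/2$ and $I(t)=\log2+u\log u+(1-u)\log(1-u)$. Suppose that $a>0$ satisfies
$$a^2\le\chi(t):=I(t)\big(1+1/\xi(t)\big)\qquad\text{for all }t\in(0,1].\tag{6.1}$$
Let $N_a$ count the $\sigma$ with $W_n(\sigma)\ge an$. Then $\mathbb EN_a=2^ne^{-na^2/2+o(n)}$. At most $4^ne^{-nI(t)}$ pairs have overlap $t$. For each of them,
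$$\mathbb P\big(W_n(\sigma)+W_n(\tau)\ge2an\big)\le e^{-na^2/(1+\xi(t))}.$$
As $I$ and $\xi$ are even, (6.1) gives $\mathbb EN_a^2\le e^{o(n)}(\mathbb EN_a)^2$. So $\mathbb P(N_a>0)\ge e^{-o(n)}$, and Gaussian concentration of the maximum forces $\mathcal P(\xi)\ge a$.

It remains to show that $\chi\ge2\log2-O(2^{-r/2})$. We have $\chi(1)=2\log 2$ and $I(t)\ge t^2/2$. For $u\le1/2$, the inequality $u^r\le2^{1-r}u\le2^{1-r}(1-(1-u)^r)$ implies $\xi(t)\le(1-u)^r\le e^{-ru}$. Let $r$ be large and $0<t<1$.

- If $t\le1/2$, then $\xi(t)\le4t^2\xi(1/2)\le4t^2(3/4)^r$. So $\chi(t)\ge(4/3)^r/8>2$.
- If $t\ge1/2$ and $ru\ge3$, then $\chi(t)\ge e^3/8>2$.
- If $ru<3$, we use $I(t)\ge\log2-u\log(e/u)$ and $1+1/\xi(t)\ge2+ru$ to get
$$\chi(t)\ge2\log2+u\big[r\log2-(2+ru)\log(e/u)\big].$$
For $u\ge2^{-r/10}$ the bracket is at least $\frac r2\log2-5>0$. For smaller $u$ we have $ru\log(e/u)\le1$, so the last term is at least $-2u\log(e^{3/2}2^{-r/2}/u)\ge-2\sqrt e\,2^{-r/2}$.

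This proves the estimate for $\gamma_r$. ∎

*Proof of Corollary 1.4.* In each case $\Lambda\to\infty$, so (1.3) holds, and we only need $\nu$ and $\theta$.

(a) Here $m_2(F)\ge1$, so $np\to\infty$. The hypothesis gives $\Psi_J/(n^2p)\to\infty$ for every $J\subseteq F$ with $v(J)\ge3$ and $e(J)\ge1$. Thus $\Phi=n^2p$ for large $n$, and $\theta_2\to1$ by Lemma 2.1. Each edge of $K_n$ lies in $s|\mathcal F|/\binom n2$ copies of $F$, and almost all pairs of these copies share no further vertex. Therefore
$$\nu\sim\nu_2\sim\frac{s^2|\mathcal F|^2}{\binom n2}\,p^{2s-1}(1-p)\sim\frac{2s^2(1-p)\mu^2}{n^2p}.$$
Since $P_2(\theta)\to\mathcal P(t^2)=\sqrt2P_*$, the formula follows. A tree with $r\ge3$ has $m_2(F)=1$.

(b) For the triangle,
$$\nu_2=\binom n2(n-2)(n-3)p^5(1-p),\qquad \nu_3=\binom n3p^3(1-p^3),\qquad \xi_\theta(t)=(\theta_2+3\theta_3)t^2.$$
Hence
$$P_2(\theta)\sqrt{n\nu}=P_*\sqrt{2n(\nu_2+3\nu_3)}\sim P_*n^2\sqrt{p^3(1-p)(1+np^2)},$$
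where we used $p+p^2=o(1+np^2)$.

(c) We have $m_1(K_r)=r/2$. For $2\le j<r$,
$$\Psi_{K_r}/\Psi_{K_j}=\big(np^{(r+j-1)/2}\big)^{r-j}\to0.$$
By Lemma 2.1, $\nu\sim\mu$ and $\theta_r\to1$. Thus $P_2(\theta)\to2^{(r-1)/2}\gamma_r$, which gives the formula. ∎
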